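\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\iprod}[1]{\langle #1\rangle}

\title{Online Optimization with Many Learners:\\ A Square-Root Law for Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online optimization with black-box access to $K$ learners. Suppose time splits into $s$ unknown intervals, and on the $j$th interval some learner has a monotone regret bound $\gamma_j\ge1$. We show that these bounds need not be summed: for any bounded convex losses, a deterministic parameter-free algorithm has regret roughly $\sqrt{\log K\cdot\log N\cdot\sum_j\gamma_j^2}$ against $N$ comparators, whatever the horizon $T$. We also give a dimension-free version for the Euclidean ball, and lower bounds. In particular, the factor lost in competing with the best of $K$ learners, previously known to be $O(\log K)$, is $\Theta(\min\{\log K,\sqrt{\log K\log N}\})$ for $N$ experts and $\Theta(\min\{\log K,\sqrt{\log K}+\log T\})$ on a high-dimensional ball. As another consequence, any algorithm with regret $\gamma$ on clean rounds can be given regret $O(\gamma+\sqrt{\gamma B\log N})$ when $B$ rounds are recognizably corrupt.
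\end{abstract}

\section{Introduction}

In online convex optimization~\cite{zinkevich,CL}, an algorithm repeatedly picks a point $x_t$ from a convex set, observes a convex loss $f_t$, and pays $f_t(x_t)$. Its \emph{regret} after $T$ rounds is its total loss minus that of the best fixed comparator. The worst-case regret grows like $\sqrt T$, but many algorithms do much better under a suitable assumption, such as curved losses, stochastic losses with a gap, or hints that correlate with the costs~\cite{dekel}.

In practice we may not know which assumption holds. It may fail in some rounds, and different assumptions may hold at different times. When these difficulties have been studied for a specific problem, their price has repeatedly turned out to be a square root. Bhaskara, Cutkosky, Kumar, and Purohit showed that the regret grows like $\sqrt B$ with $B$ bad hints~\cite{imperfect}, and like $\sqrt{\log K}$ with $K$ candidate hint sequences~\cite{many}. Ito~\cite{ito} established a square-root dependence on the corruption for stochastic experts. Kamijima and Ito~\cite{contaminated} did so for rounds that lack curvature. Each of these proofs uses the structure of its own problem.

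The general-purpose method has a linear price. Bhaskara et al.~\cite[Section 4]{many} introduced a \emph{combiner} for arbitrary learners with \emph{monotone} regret bounds, that is, bounds that stay valid when the learner is restarted on a subinterval. If the best of $K$ learners has bound $\gamma\ge1$, their combiner has expected regret $O(\gamma\log K)$. Unlike running an experts algorithm over the learners, this adds no $\sqrt T$ term, so it preserves fast rates. However, it pays $\log K$ where their hint algorithm pays $\sqrt{\log K}$. Similarly, if a learner does well on each of $s$ intervals, the usual argument restarts it $s$ times and pays $s\gamma$.

This paper asks whether the square roots are special to those problems. We find that they can be obtained for arbitrary learners.

\paragraph{Our results.}
Suppose that there are $N$ comparators, that time can be divided into $s$ intervals, and that on the $j$th interval one of the $K$ learners has a monotone regret bound $\gamma_j\geq 1$. We give a deterministic algorithm with regret
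\[
O\Bigg(\sqrt{\log N\cdot\big(1+\log K+\log\log 3s\big)\cdot\sum_{j=1}^s\gamma_j^2}\Bigg).
\]
It knows neither the intervals, nor the bounds, nor which learner to use. Theorem~\ref{thm:main} gives a finer bound, and Theorem~\ref{thm:lower} matches that bound for every choice of $N$, $K$, and $\gamma_1,\dots,\gamma_s$, except for the $\log\log 3s$ term. For linear costs on the Euclidean ball, the factor $\log N$ can be replaced by an additive $O(\max_j\gamma_j\log T)$ (Theorem~\ref{thm:ball}). The improvement from $s\gamma$ to $\sqrt s\,\gamma$ resembles advanced composition in differential privacy~\cite{DRV}. It is false without monotonicity, even for two experts (Proposition~\ref{prop:restart}).

The case $s=1$ determines the optimal factor for a combiner of $K\ge2$ learners. It is
\[
\Theta\big(\min\{\log K,\sqrt{\log K\log N}\}\big)\quad\text{and}\quad
\Theta\big(\min\{\log K,\sqrt{\log K}+\log T\}\big)
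\]
for $N$ experts and for the high-dimensional ball, respectively, in the ranges of $T$ given in Section~\ref{sec:lower}. So the combiner of~\cite{many} is optimal for small families of learners and can be improved quadratically for large ones. Our bounds are also of interest for $K=1$. There they turn any guarantee of the form $\gamma+B$, where $B$ measures corruption, into $O(\gamma+\sqrt{\gamma B\log N})$ (Corollary~\ref{cor:robust}).

The proof has two steps. The first, and the main one, is an analogue of Hoeffding's lemma for learners (Lemma~\ref{lem:finite}). In one round with losses of range $\gamma$, exponential weights with learning rate $\eta$ exceeds its mix loss by $O(\eta\gamma^2)$. We obtain the same excess over an \emph{arbitrarily long} interval on which some learner has monotone regret $\gamma$, although the comparators' losses on that interval may differ by as much as its length. The second step combines learners in the usual linear way, but applies this to the quadratically small excesses.

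\paragraph{Other related work.}
Without constraints, learners with constant regret against the origin can be combined by adding their outputs~\cite{cutkosky}. With constraints, one can combine follow-the-leader with a worst-case algorithm at a constant factor~\cite{flipflop,smart}, or protect one designated learner while paying about $\sqrt T$ against the others~\cite{KP}. The corresponding question for competitive ratios was studied in~\cite{ABM}. Meta-algorithms over restarted copies are standard in adaptive regret~\cite{HS,DGS}; for general convex losses their overhead grows with the interval length. Dann et al.~\cite{DWZ} give black-box reductions that obtain fast and robust rates in the corrupted stochastic model. We credit the techniques we borrow at the points where they are used.

\section{Preliminaries}

Logarithms are natural unless a base is shown, and $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants. In round $t\in[T]$ the algorithm plays $x_t$ in a convex set $X$ and then observes the whole loss function $f_t$. Let $\cU\subseteq X$ be the set of comparators. For an interval $J$ of rounds, put
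\[
L^*(J)=\min_{u\in\cU}\sum_{t\in J}f_t(u),\qquad\text{and let}\qquad \regret=\sum_{t=1}^Tf_t(x_t)-L^*([T]).
\]
Regret is subadditive: if an interval is cut into pieces, the regret of a sequence of plays on it is at most the sum of its regrets on the pieces.

We work in two settings. In the \emph{finite} setting, $|\cU|=N\ge2$ and the $f_t:X\to[0,1]$ are arbitrary convex functions. This includes prediction with $N$ experts. It also covers $1$-Lipschitz convex losses on any $X\subseteq\R^d$ of diameter one: a $(1/T)$-net of $X$ has $\log N\le d\log 3T$, and passing to it lowers any regret by an amount in $[0,1]$. In the \emph{ball} setting, $X=\cU$ is the Euclidean unit ball of any dimension, $f_t(x)=\iprod{c_t,x}$ with $\|c_t\|\le1$, and $T$ is known.

\subsection{Learners and profiles}

We are given learners $\cA_1,\dots,\cA_K$, and may start a copy of any of them in any round. The copy of $\cA_i$ started in round $a$ proposes a point $y^{i,a}_t\in X$ in each round $t\ge a$, before $f_t$ is revealed. It may use hints or other side information. For an interval $I$, let
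\[
\cS_i(I)=\max_{[a,b]\subseteq I}\Bigg(\sum_{t=a}^bf_t(y_t^{i,a})-L^*([a,b])\Bigg).
\]
This is the smallest monotone regret bound for $\cA_i$ in the sense of~\cite{many}. Each copy is evaluated only on intervals that begin when it starts, so no adaptive regret guarantee is assumed.

\begin{defn}[Profile]
Let $\gamma_1,\dots,\gamma_s\ge1$ be reals and $m_1,\dots,m_s\ge1$ be integers. An input \emph{has profile} $(\gamma_j,m_j)_{j\le s}$ if there are a partition of $[T]$ into intervals $I_1,\dots,I_s$ and indices $i_1,\dots,i_s\in[K]$ such that each $I_j$ can be cut into at most $m_j$ intervals $J$, called \emph{pieces}, with $\cS_{i_j}(J)\le\gamma_j$. Given a profile, we write
\[
n_j=m_j+\log K+\log\log 3s .
\]
\end{defn}

The problem considered in~\cite{many} is $s=m_1=1$. An input has many profiles, and our upper bounds hold for all of them at once. They also hold for every realized sequence, so the adversary may be adaptive.

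\subsection{Benchmarks and trackers}

It is convenient to replace $L^*$ by a quantity that is additive over time.

\begin{defn}[Benchmark]
A \emph{benchmark with overhead $Z$} is a sequence of reals $\mu_t$, each computable from $f_1,\dots,f_t$, such that
\begin{enumerate}
\item[(B1)] $\sum_{t\in J}\mu_t\ge L^*(J)$ for every interval $J$;
\item[(B2)] $\sum_{t=1}^b\mu_t\le L^*([1,b])+Z$ for every $b\le T$.
\end{enumerate}
\end{defn}

We call $f_t(x)-\mu_t$ the \emph{excess} of $x$ in round $t$. By (B1), it is at most $1$ in the finite setting and at most $2$ in the ball setting.

\begin{defn}[Tracker]
Fix a benchmark and $\theta>0$. Consider an online procedure that can be launched in any round $a$ and then outputs $z_a,z_{a+1},\ldots\in X$. Let $E_t=\sum_{\tau=a}^t(f_\tau(z_\tau)-\mu_\tau)$. The \emph{run} stops after the first round $b\ge a$ with $E_b\notin(0,\theta]$, and it \emph{fails} if $E_b>\theta$. The procedure is a \emph{$\theta$-tracker for $(i,\gamma)$} if
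\begin{enumerate}
\item[(T1)] $f_t(z_t)-\mu_t\le\theta$ in every round of every run;
\item[(T2)] a run that occupies $[a,b]$ does not fail if $\cS_i([a,b])\le\gamma$.
\end{enumerate}
\end{defn}

For $\gamma\ge1$, the \emph{trivial tracker} plays $z_t=y^{i,a}_t$. By (B1), it is a $\gamma$-tracker in the finite setting and a $2\gamma$-tracker in the ball setting.

\section{Single learner: Known $\gamma$}\label{sec:single}

In this section we build trackers whose threshold $\theta$ is quadratic in $\gamma$ and decreases with the overhead $Z\ge1$.

\subsection{Finite setting}

Let $\eta=(\log N)/Z$. Our benchmark is the mix loss of exponential weights (see~\cite{flipflop}). Let $q_0$ be uniform on $\cU$, and define
\[
\mu_t=-\frac1\eta\log\sum_{u\in\cU}q_{t-1}(u)e^{-\eta f_t(u)},\qquad q_t(u)=q_{t-1}(u)\,e^{\eta(\mu_t-f_t(u))}.
\]
Each $q_t$ is a probability vector, and
\[
\sum_{t=a}^b\mu_t=-\frac1\eta\log\sum_uq_{a-1}(u)\exp\Big(-\eta\sum_{t=a}^bf_t(u)\Big).
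\]
This identity gives (B1), and with $a=1$ it gives (B2). Hoeffding's lemma~\cite[Lemma A.1]{CL} gives
\begin{equation}\label{eq:hoeffding}
\sum_uq_{t-1}(u)f_t(u)\le\mu_t+\eta/8 .
\end{equation}

The error in~\eqref{eq:hoeffding} accumulates over the rounds, and we will use the learner to cancel it. Fix a comparator $u$, and let $\Delta$ be our regret against $u$ since some round. A copy of the learner started in that round is ahead of us by at least $\Delta-\gamma$. As long as we stay close to the benchmark, the copy is also never more than $2\gamma$ behind us. It therefore acts like a call option, paying $\max(\Delta,0)$ for a price of $2\gamma$. A small amount of this convex payoff offsets the convexity of $e^{\eta\Delta}$, provided we renew the option only after $|\Delta|$ has become much larger than its price. This happens at different times for different comparators, so Algorithm~\ref{alg:tracker} gives each comparator its own copy.

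\begin{algorithm}[ht]
\caption{Tracker for $(i,\gamma)$ when $\eta\gamma<1/100$, launched in round $a$}\label{alg:tracker}
\begin{algorithmic}
\STATE Set $\rho\gets18\eta\gamma$
\STATE For each $u\in\cU$, set $w_u\gets q_{a-1}(u)$, $\Delta_u\gets0$, $a_u\gets a$
\FOR{$t=a,a+1,\dots$}
\STATE Set $p_u\gets w_u/\sum_vw_v$ for each $u$
\STATE Output $z_t\gets\frac1{1+\rho}\sum_up_u\big((1-\rho)\,u+2\rho\,y_t^{i,a_u}\big)$ and observe $f_t$
\FOR{$u\in\cU$}
\STATE Set $\Delta_u\gets\Delta_u+f_t(z_t)-f_t(u)$
\IF{$|\Delta_u|\ge8\gamma$}
\STATE Set $w_u\gets w_ue^{\eta\Delta_u}$, then $\Delta_u\gets0$ and $a_u\gets t+1$
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:finite}
In the finite setting, for every $i$ and $\gamma\ge1$ there is a $\theta_Z(\gamma)$-tracker for $(i,\gamma)$, where
\[
\theta_Z(\gamma)=\min\{\gamma,\ 100\eta\gamma^2\}.
\]
\end{lemma}

\begin{proof}
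If $\eta\gamma\ge1/100$, use the trivial tracker. Otherwise use Algorithm~\ref{alg:tracker}, with $\theta=100\eta\gamma^2<\gamma$. Since $\rho<1$, the point $z_t$ is a convex combination of points of $X$. In round $t$ the quantity $w_ue^{\eta\Delta_u}$ is multiplied by $e^{\eta(f_t(z_t)-f_t(u))}$. Hence, at the end of round $t$,
\begin{equation}\label{eq:invariant}
w_ue^{\eta\Delta_u}=e^{\eta E_t}q_t(u)\qquad\text{and}\qquad|\Delta_u|<8\gamma\qquad\text{for all }u.
\end{equation}
This also holds for $t=a-1$, with $E_{a-1}=0$.

We first check (T1). By~\eqref{eq:invariant}, the weights used in round $t$ satisfy $p_u\le e^{16\eta\gamma}q_{t-1}(u)\le(1+\rho)q_{t-1}(u)$. Convexity and~\eqref{eq:hoeffding} then give
\[
f_t(z_t)\le\sum_uq_{t-1}(u)f_t(u)+2\rho\le\mu_t+\eta/8+36\eta\gamma\le\mu_t+\theta .
\]

For (T2), suppose that a run on $[a,b]$ fails although $\cS_i([a,b])\le\gamma$. Then $0\le E_t\le\theta$ for $a-1\le t<b$, and $\theta<E_b\le2\theta$. The updates of $w_u$ cut $[a,b]$ into intervals, which we call the \emph{blocks} of $u$. A block is \emph{finished} if it ends with an update, so each $u$ has at most one unfinished block. For a block $Q=[r,r']$ of $u$, let $w_Q$ be the value of $w_u$ during $Q$, and put
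\[
\Delta_Q=\sum_{t\in Q}\big(f_t(z_t)-f_t(u)\big),\qquad G_Q=\sum_{t\in Q}\big(f_t(z_t)-f_t(y_t^{i,r})\big).
\]
Every block has $|\Delta_Q|\le8\gamma+1\le9\gamma$, and every finished block has $|\Delta_Q|\ge8\gamma$.

The copy started in round $r$ has loss at most $L^*(Q)+\gamma$ on $Q$. Bounding $L^*(Q)$ by the loss of $u$ gives $G_Q\ge\Delta_Q-\gamma$. Bounding it by (B1) gives $G_Q\ge E_{r'}-E_{r-1}-\gamma\ge-2\gamma$. Together these imply
\begin{equation}\label{eq:option}
2G_Q\ge\Delta_Q+|\Delta_Q|-4\gamma .
\end{equation}

Below, $\sum_Q$ ranges over the blocks of all comparators. In each round $t$, convexity of $f_t$ gives
\[
\sum_uw_u\Big((1-\rho)\big(f_t(z_t)-f_t(u)\big)+2\rho\big(f_t(z_t)-f_t(y_t^{i,a_u})\big)\Big)\le0 .
\]
Summing over $t$ yields $\sum_Qw_Q((1-\rho)\Delta_Q+2\rho G_Q)\le0$. By~\eqref{eq:option},
\begin{equation}\label{eq:balance}
\sum_Qw_Q\Delta_Q\le\rho\sum_Qw_Q\big(4\gamma-|\Delta_Q|\big).
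\end{equation}

The terms $w_Q(e^{\eta\Delta_Q}-1)$ telescope over the blocks of each comparator, so by~\eqref{eq:invariant} they add up to $e^{\eta E_b}-1$. We now use $e^x-1\le x+x^2$ for $|x|\le1$, the bound $\eta\Delta_Q^2\le\rho|\Delta_Q|/2$, and~\eqref{eq:balance}:
\[
E_b\le\frac{e^{\eta E_b}-1}{\eta}\le\sum_Qw_Q\Big(\Delta_Q+\frac\rho2|\Delta_Q|\Big)\le\rho\sum_Qw_Q\Big(4\gamma-\frac{|\Delta_Q|}2\Big).
\]
Each finished block contributes at most zero to the last sum. By~\eqref{eq:invariant}, the unfinished blocks have total weight at most $e^{8\eta\gamma+\eta E_b}\le e^{10\eta\gamma}\le e^{0.1}$. Hence $E_b\le4\rho\gamma e^{0.1}\le80\eta\gamma^2<\theta$, a contradiction.
\end{proof}

\subsection{Ball setting}

On the ball, a single copy suffices. Once the costs seen by a copy add up to a vector $D$ with $\|D\|\ge2\gamma$, its loss is at most $-\|D\|/2$. Over such a stretch it is therefore as useful as a well-correlated hint. We exploit it in the way hints are exploited in~\cite{dekel,imperfect}: we keep a point in the interior of the ball and spend the remaining room on a step along the hint.

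Let $\lambda=Z/2$ and $\nu=Z/(2\log3T)\le\lambda$, and define
\[
r(v)=\sqrt{\lambda^2+\|v\|^2},\qquad\Phi(v)=r(v)-\nu\log r(v).
\]
Writing $r=r(v)$, we have $\nabla\Phi(v)=(1-\frac\nu r)\frac vr$ and $\nabla^2\Phi(v)=(1-\frac\nu r)\frac1r\big(I-\frac{vv^\top}{r^2}\big)+\frac\nu{r^2}\frac{vv^\top}{r^2}$. Thus
\begin{equation}\label{eq:phi}
\|\nabla\Phi(v)\|\le1-\frac\nu{r(v)},\qquad0\preceq\nabla^2\Phi(v)\preceq\frac1{r(v)}I .
\end{equation}
Let $C_t=c_1+\dots+c_t$ and $\mu_t=\Phi(C_{t-1})-\Phi(C_t)$. Since $L^*(J)=-\|\sum_{t\in J}c_t\|$ and $\Phi$ is $1$-Lipschitz, (B1) holds. So does (B2), because
\[
\Phi(0)-\Phi(C_b)\le\lambda-\|C_b\|+\nu\log(1+T/\lambda)\le Z-\|C_b\|.
\]

\begin{lemma}\label{lem:ball}
In the ball setting, for every $i$ and $\gamma\ge1$ there is a $\theta_Z(\gamma)$-tracker for $(i,\gamma)$, where $\theta_Z(\gamma)=18\gamma^2/Z$ if $\gamma\le Z/(12\log3T)$, and $\theta_Z(\gamma)=2\gamma$ otherwise.
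\end{lemma}

\begin{proof}
The trivial tracker handles the second case, so assume $6\gamma\le\nu$. The tracker works in consecutive blocks. In a block that begins in round $a'$, it sets $v=C_{a'-1}$ and plays
\[
z_t=-\nabla\Phi(v)+\frac{6\gamma}{r(v)}\,y_t^{i,a'} .
\]
This point lies in the ball by~\eqref{eq:phi}. The block ends as soon as $D_t=C_t-v$ has norm at least $2\gamma$. In particular, $\|D_t\|\le3\gamma$ throughout.

The gradient of $\Phi$ is $(1/\lambda)$-Lipschitz, so
\[
f_t(z_t)-\mu_t=\int_0^1\iprod{\nabla\Phi(C_{t-1}+xc_t)-\nabla\Phi(v),c_t}\,dx+\frac{6\gamma}{r(v)}\iprod{c_t,y_t^{i,a'}}\le\frac{9\gamma}\lambda\le\theta_Z(\gamma).
\]
This is (T1). For (T2), consider a run on $[a,b]$ with $\cS_i([a,b])\le\gamma$, and let $t\le b$ be in its first block. The function $r$ is $1$-Lipschitz and $r(v)\ge6\gamma$, so $r\ge r(v)/2$ on the segment from $v$ to $v+D_t$. By Taylor's theorem and the guarantee of the copy,
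\begin{align*}
E_t&=\Phi(v+D_t)-\Phi(v)-\iprod{\nabla\Phi(v),D_t}+\frac{6\gamma}{r(v)}\sum_{\tau=a}^t\iprod{c_\tau,y_\tau^{i,a}}\\
&\le\frac{\|D_t\|^2}{r(v)}+\frac{6\gamma}{r(v)}\big(\gamma-\|D_t\|\big)\le\frac{3\gamma}{r(v)}\big(2\gamma-\|D_t\|\big).
\end{align*}
The right side is at most $12\gamma^2/Z$, and it is nonpositive when the block ends. So the run stops within its first block and does not fail.
\end{proof}

\section{Many learners: Unknown $\gamma$}\label{sec:many}

We now run trackers for all learners and all scales $\gamma$ together. From here on, a tracker is relaunched in the next round whenever its run stops. By (T2), \emph{a tracker for $(i,\gamma)$ fails at most once during an interval $J$ with $\cS_i(J)\le\gamma$}, since a second failing run would lie inside $J$.

\subsection{Multiplicative weights on trackers}

Consider finitely many trackers $k$ for the same benchmark, with thresholds $\theta_k$ and prior weights $\pi_k>0$ satisfying $\sum_k\pi_k\le1$. Failures of different trackers have very different costs. Algorithm~\ref{alg:mix} handles this with the primal-dual update from online covering problems such as weighted paging~\cite{BBN}; see also the parking permit problem~\cite{meyerson}.

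\begin{algorithm}[ht]
\caption{Mixing trackers}\label{alg:mix}
\begin{algorithmic}
\STATE Set $p'_0(k)\gets0$ for all $k$
\FOR{$t=1,2,\dots$}
\STATE Set $p_t(k)\gets(p'_{t-1}(k)+\pi_k)e^{\omega_t/\theta_k}-\pi_k$, with $\omega_t\ge0$ chosen so that $\sum_kp_t(k)=1$
\STATE Get $z_t^k$ from each tracker $k$, play $x_t\gets\sum_kp_t(k)z_t^k$, and observe $f_t$
\STATE Set $p'_t(k)\gets p_t(k)/2$ if $k$ fails in round $t$, and $p'_t(k)\gets p_t(k)$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:mix}
Let $J_1,\dots,J_s$ be intervals that partition $[1,b]$, and let $k_j$ be a tracker that fails at most $m_j$ times during $J_j$. Then Algorithm~\ref{alg:mix} satisfies
\[
\sum_{t=1}^b\big(f_t(x_t)-\mu_t\big)\le8\sum_{j=1}^s\theta_{k_j}\Big(m_j+\log\frac2{\pi_{k_j}}\Big).
\]
\end{lemma}

\begin{proof}
Let $h_t(k)\in[0,\theta_k]$ be the cumulative excess of the current run of $k$ after round $t$. Set $h_t(k)=0$ if $t=0$ or the run has just stopped. Using (T1),
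\[
f_t(z_t^k)-\mu_t\le h_t(k)-h_{t-1}(k)+2\theta_k\cdot\mathbf 1[k\text{ fails in round }t].
\]
Let $H_t=\sum_kp'_t(k)h_t(k)$. A tracker that has just failed has $h_t(k)=0$, so also $H_t=\sum_kp_t(k)h_t(k)$ for $t\ge1$. Since $p_t\ge p'_{t-1}$, convexity gives
\[
f_t(x_t)-\mu_t\le H_t-H_{t-1}+4\sum_k\theta_k\big(p_t(k)-p'_t(k)\big).
\]
Sum over $t$, and use $H_b\le\sum_k\theta_kp'_b(k)$ and $p'_0=0$, to get
\[
\sum_{t=1}^b\big(f_t(x_t)-\mu_t\big)\le4\sum_{t=1}^b\sum_k\theta_k\big(p_t(k)-p'_{t-1}(k)\big)
=4\sum_{t=1}^b\int_0^{\omega_t}\sum_k(p'_{t-1}(k)+\pi_k)e^{x/\theta_k}\,dx .
\]
The integrand is at most $\sum_k(p_t(k)+\pi_k)\le2$, so the total is at most $8\sum_{t\le b}\omega_t$.

Now fix $j$ and let $k=k_j$. The logarithm of $\pi_k$ plus the current weight of $k$ always lies in $[\log\pi_k,\log2]$. It rises by $\omega_t/\theta_k$ in round $t$, and it falls by at most $\log2$ at each failure of $k$. Hence $\sum_{t\in J_j}\omega_t\le\theta_k(m_j+\log(2/\pi_k))$. Summing over $j$ completes the proof.
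\end{proof}

\subsection{The combiner}

In both Lemma~\ref{lem:finite} and Lemma~\ref{lem:ball},
\begin{equation}\label{eq:shape}
\theta_Z(\gamma)\text{ is nonincreasing in }Z,\qquad\text{and}\qquad\theta_Z(\gamma)/\gamma\text{ is nondecreasing in }\gamma .
\end{equation}
The combiner runs in stages with $Z=1,2,4,\dots$. Each stage treats its first round as round $1$ and uses a new benchmark with overhead $Z$. Let $\ell_Z$ be the largest integer $\ell\ge0$ with $(1+\log K)\,\theta_Z(2^\ell)\le Z$, or $0$ if there is none. The stage runs Algorithm~\ref{alg:mix} on the trackers for $(i,2^\ell)$, for $i\in[K]$ and $0\le\ell\le\ell_Z$, with prior weights
\[
\pi_{i,\ell}=\frac1{K(\ell_Z-\ell+1)(\ell_Z-\ell+2)} .
\]
The stage is \emph{abandoned}, and the next one begins, as soon as its cumulative excess is larger than $Z$. Concentrating the prior on the largest scales avoids a $\log\log\gamma$ term in the regret.

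Since $2^{\ell_Z}\le Z\le4T$, there are $O(K\log T)$ trackers at any time. Each of them runs at most $N$ copies of a learner in the finite setting, and one copy in the ball setting.

\begin{proposition}\label{prop:combiner}
In either setting, if the input has profile $(\gamma_j,m_j)_{j\le s}$, then for every $Z_0\ge1$ the combiner has
\[
\regret\le16Z_0+1200\sum_{j=1}^sn_j\,\theta_{Z_0}(2\gamma_j).
\]
\end{proposition}

\begin{proof}
Let $V=\sum_jn_j\theta_{Z_0}(2\gamma_j)$. We claim that a stage with $Z\ge\max\{Z_0,75V\}$ is never abandoned.

Let $\ell_j=\lceil\log_2\gamma_j\rceil$ and $\theta_j=\theta_Z(2^{\ell_j})$. By~\eqref{eq:shape}, $\sum_jn_j\theta_j\le V$. In particular $(1+\log K)\theta_j\le Z$, so $d_j=\ell_Z-\ell_j$ is nonnegative and the stage includes the tracker for $(i_j,2^{\ell_j})$. Also, $\theta_j\le2^{-d_j}\theta_Z(2^{\ell_Z})\le2^{-d_j}Z$ by~\eqref{eq:shape}. This tracker fails at most once in each piece of $I_j$. Apply Lemma~\ref{lem:mix} to the intersections of the $I_j$ with any prefix of the stage. The cumulative excess on that prefix is at most
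\begin{equation}\label{eq:stage}
8\sum_j\theta_j\big(m_j+\log2K+2\log(d_j+2)\big).
\end{equation}
If $d_j\ge2\log_2(64s)$, then $\theta_j\log(d_j+2)\le2^{-d_j/2}Z\le Z/(64s)$. Otherwise $d_j+2\le13\log3s$. In both cases,
\[
\theta_j\log(d_j+2)\le\theta_j(\log13+\log\log3s)+\frac Z{64s}.
\]
Since $\log2+2\log13<6$ and $m_j\ge1$, the quantity~\eqref{eq:stage} is at most $56V+Z/4\le Z$. This proves the claim.

Every stage therefore has $Z\le2\max\{Z_0,75V\}$. The total excess in a stage is at most $Z+2$, so by (B2) the regret in that stage is at most $2Z+2\le4Z$. By subadditivity, $\regret\le16\max\{Z_0,75V\}$.
\end{proof}

Our main results follow. Given $\gamma_1,\dots,\gamma_s$ and a vector $\vec n=(n_1,\dots,n_s)$, define
\[
\Psi(\vec n)=\inf_{Z\ge1}\Bigg\{Z+\sum_{j=1}^sn_j\min\Big(\gamma_j,\ \frac{\gamma_j^2\log N}Z\Big)\Bigg\}.
\]

\begin{theorem}\label{thm:main}
In the finite setting, the combiner is deterministic and needs no knowledge of $T$ or of the profile. For every profile $(\gamma_j,m_j)_{j\le s}$ of the input, with $n_j=m_j+\log K+\log\log3s$, it guarantees
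\[
\regret=O\big(\Psi(\vec n)\big)=O\Bigg(\min\Bigg\{\sum_jn_j\gamma_j,\ \sqrt{\log N\sum_jn_j\gamma_j^2}\Bigg\}\Bigg).
\]
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:finite}, $\theta_Z(2\gamma)\le400\min\{\gamma,\gamma^2(\log N)/Z\}$, so Proposition~\ref{prop:combiner} gives the first bound. For the second, take $Z=1$ and $Z=1+(\log N\sum_jn_j\gamma_j^2)^{1/2}$.
\end{proof}

\begin{theorem}\label{thm:ball}
In the ball setting, for every profile $(\gamma_j,m_j)_{j\le s}$ of the input, the combiner guarantees
\[
\regret=O\Bigg(\min\Bigg\{\sum_jn_j\gamma_j,\ \sqrt{\sum_jn_j\gamma_j^2}+\max_j\gamma_j\cdot\log3T\Bigg\}\Bigg).
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:combiner} with $Z_0=1$ and with $Z_0=(\sum_jn_j\gamma_j^2)^{1/2}+24\max_j\gamma_j\log3T$. By Lemma~\ref{lem:ball}, $\theta_{Z_0}(2\gamma_j)$ equals $4\gamma_j$ for the first choice and $72\gamma_j^2/Z_0$ for the second.
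\end{proof}

\subsection{Lower bounds}\label{sec:lower}

The bounds in this section apply to every online algorithm, even a randomized one that knows the learners and the profile. The adversary is oblivious. In the two theorems, each learner simply plays a hint, so its proposals do not depend on when it was started.

We use the following construction. For an integer $g\ge1$, a \emph{walk of height $g$} occupies $2g^2$ rounds. Its steps $\xi_t$ are independent uniform signs until their sum reaches $\pm g$, and are zero afterwards. Its total $Y$ is symmetric. The expected time for a simple random walk to reach $\pm g$ is $g^2$, so $\Pr[|Y|=g]\ge1/2$ by Markov's inequality. No algorithm can predict the steps, but one bit of advice, the sign of $Y$, gives zero regret over the whole walk.

\begin{theorem}\label{thm:lower}
Fix $N\ge2$, $K\ge1$, and a profile $(\gamma_j,m_j)_{j\le s}$. Let $n'_j=m_j+\log K$ and $T\ge4\sum_jn'_j\gamma_j^2$. For prediction with $N$ experts, there are $K$ learners and a random input that always has this profile, on which every algorithm has $\E[\regret]=\Omega(\Psi(\vec n'))$.
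\end{theorem}

Thus Theorem~\ref{thm:main} is optimal up to a constant whenever $s=O(1)$ or $K\ge\log s$. For $s=1$ and $n=m_1+\log K$, the optimal regret is $\Theta(\gamma_1\min\{n,\sqrt{n\log N}\})$.

\begin{proof}
Let $d=\lfloor\log_2N\rfloor$ and $k=\lfloor\log_2K\rfloor$. Label the experts by vectors $u\in\{\pm1\}^d$, using every label. The interval $I_j$ consists of $\max\{m_j,k\}$ independent walks of height $\lfloor\gamma_j\rfloor$. This number of walks lies in $[n'_j/3,2n'_j]$, so all the walks fit in $T$ rounds, and we pad the last one with zero steps. Each walk is assigned a coordinate $c\in[d]$, chosen below. During that walk, expert $u$ has loss $\frac12-\frac18\xi_tu_c$.

There is one learner for each $\sigma\in\{\pm1\}^k$, with duplicates to make $K$ in total. During the $l$th walk of each interval it plays an expert labeled $(\sigma_l,\dots,\sigma_l)$, where $\sigma_l=1$ for $l>k$. On any subinterval of a walk of height $g$, every learner has regret at most $g/2$. If $m_j\ge k$, we may therefore take the walks of $I_j$ as its pieces. Otherwise, some learner has $\sigma_lY_l\ge0$ for the totals $Y_l$ of all the walks in $I_j$, and so has zero regret on each whole walk. A subinterval of $I_j$ contains at most two partial walks, so this learner has $\cS(I_j)\le\gamma_j$. The input thus always has the required profile.

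Every algorithm has expected loss $T/2$. Let $P_c$ be the set of walks assigned to coordinate $c$, and let $g_W$ and $Y_W$ be the height and total of walk $W$. Khintchine's inequality~\cite{szarek} states that $\E|\sum_l\varepsilon_la_l|\ge\|a\|_2/\sqrt2$ for independent uniform signs $\varepsilon_l$. We apply it conditionally on the values $|Y_W|$, and then use Jensen's inequality and $\E|Y_W|\ge g_W/2$:
\[
\E[\regret]=\frac18\sum_{c=1}^d\E\Big|\sum_{W\in P_c}Y_W\Big|\ge\frac V{16\sqrt2},\qquad\text{where }V=\sum_{c=1}^d\Big(\sum_{W\in P_c}g_W^2\Big)^{1/2}.
\]
Choose the assignment that maximizes $V$, and note that $V\ge1$.

It remains to compare $V$ with $\Psi$, which we do as in Montgomery-Smith~\cite{MS}. Let $h=2V/d$. Fewer than $d$ walks have $g_W\ge h$, since otherwise some assignment would have value at least $dh>V$. These walks can all receive different coordinates, so their heights sum to at most $V$. The other walks have $\sum g_W^2<2dh^2$. Indeed, otherwise we could greedily form $d$ groups of them, each with $\sum g_W^2\in[h^2,2h^2)$, and again obtain value at least $dh$. With $Z=dh=2V$ and $\log N\le2d$, we get
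\[
Z+\sum_W\min\Big(g_W,\frac{g_W^2\log N}Z\Big)\le2V+V+4dh=11V .
\]
Since $I_j$ has at least $n'_j/3$ walks of height at least $\gamma_j/2$, it follows that $\Psi(\vec n')=O(V)$.
\end{proof}

On the ball, the additive $\log T$ is necessary as well. The next theorem matches Theorem~\ref{thm:ball} for $s=1$ when, say, $\gamma\le T^{1/3}$. Its proof is in Appendix~\ref{app:ball}.

\begin{theorem}\label{thm:lowerball}
Fix $K,m\ge1$ and $\gamma\ge1$. Let $n=m+\log K$ and $T\ge16n\gamma^2$. In the ball setting in dimension $T+1$, there are $K$ learners and a random input that always has the one-interval profile $(\gamma,m)$, on which every algorithm has
\[
\E[\regret]=\Omega\big(\gamma\min\{n,\ \sqrt n+\log(T/\gamma^2)\}\big).
\]
\end{theorem}

Finally, the square-root law depends on the guarantee holding for \emph{every} starting round in a piece.

\begin{proposition}\label{prop:restart}
For every $m$ and all large enough $T$, there are a learner and a random input with two experts such that: (i) $[T]$ always splits into at most $m$ intervals, and the copy started at the beginning of each interval has regret at most $1/2$ on all its prefixes; (ii) every algorithm has $\E[\regret]\ge m/4$.
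\end{proposition}

\begin{proof}
Let $W_t=\xi_1+\dots+\xi_t$ be a simple random walk, frozen at its $m$th return to zero. The two experts have losses $(1\pm\xi_t)/2$. The intervals are the excursions from zero, with the frozen rounds appended to the last one. Follow-the-leader, with ties split evenly, has regret $1/2$ on every prefix of an excursion. Every algorithm has expected regret $\E|W_T|/2$. Now $|W_t|$ minus the number of excursions begun by time $t$ is a martingale, so $\E|W_T|\to m$ by recurrence.
\end{proof}

\section{Applications of the combiner}

Throughout this section we assume $T\ge16$.

\subsection{Making any guarantee robust}

\begin{corollary}\label{cor:robust}
Let $\gamma\ge1$, and let $\delta_t\in[0,2]$ satisfy $\sum_t\delta_t\le B$. Suppose $[T]$ splits into intervals $I_1,\dots,I_s$ with the following property. For each $j$ there is a learner such that, for all $[a,b]\subseteq I_j$, its copy started in round $a$ has regret at most $\gamma+\sum_{t=a}^b\delta_t$ on $[a,b]$. Let $\kappa=1+\log K+\log\log3s$. Then the combiner has regret
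\[
O\Big(\sqrt{\gamma B\log N}+\gamma\min\big\{s\kappa,\sqrt{s\kappa\log N}\big\}\Big)\qquad\text{and}\qquad O\Big(\sqrt{\gamma B}+\gamma\big(\sqrt{s\kappa}+\log T\big)\Big)
\]
in the finite and ball settings, respectively.
\end{corollary}

\begin{proof}
Cut each $I_j$ greedily, ending a piece once its $\delta_t$ add up to at least $\gamma$. Each piece has $\cS\le2\gamma+2\le4\gamma$, and there are at most $s+B/\gamma$ pieces in all. This gives a profile with all $\gamma_j=4\gamma$ and $\sum_jn_j\le s\kappa+B/\gamma$. Now apply Theorems~\ref{thm:main} and~\ref{thm:ball}, noting that $x\mapsto\min\{x,\sqrt{x\log N}\}$ is subadditive.
\end{proof}

The hypothesis is often automatic. Suppose each round can be recognized as clean or corrupt once it is over, and $\cA$ has regret at most $\gamma$ on every sequence of at most $T$ clean rounds. Modify $\cA$ so that it restores its previous state after a corrupt round. It then satisfies the hypothesis, with $\delta_t=2$ in corrupt rounds and $\delta_t=0$ otherwise. With $K=s=1$ and $B$ corrupt rounds, the regret in the finite setting is $O(\gamma+\sqrt{\gamma B\log N})$. Neither $B$ nor $\gamma$ has to be known.

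\subsection{Switching between hints}

In the ball setting, suppose $K$ hints of norm at most one arrive before each round. A hint $h_t$ is \emph{$\alpha$-bad} if $\iprod{c_t,h_t}<\alpha\|c_t\|^2$.

\begin{corollary}
There is a deterministic algorithm with the following property for all $\alpha\in(0,1]$, $s\le T$, and $B$. If some choice of one hint per round changes its index fewer than $s$ times and is $\alpha$-bad at most $B$ times, then
\[
\regret=O\Bigg(\sqrt{\frac{B\log T}\alpha}+\frac{\log T}\alpha\Big(\sqrt{s\log(K\log T)}+\log T\Big)\Bigg).
\]
\end{corollary}

\begin{proof}
The bound is trivial for $\alpha<1/T$. For known $\alpha'\in(0,1)$ and one hint sequence that is never $\alpha'$-bad, \cite[Theorem 1]{many} gives a deterministic algorithm with regret $O((\log T)/\alpha')$. Padding with zero costs extends this to all horizons up to $T$. Take one such learner for each hint sequence and each $\alpha'=2^{-l}$ with $1\le l\le\lceil\log_2T\rceil$, and let it treat its $\alpha'$-bad rounds as corrupt. Apply Corollary~\ref{cor:robust} with $\alpha'\in[\alpha/2,\alpha]$.
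\end{proof}

The first term is the dependence on $B$ obtained in~\cite{many}, here derived from the case $B=0$ alone. For $s=1$, their specialized algorithm has a smaller second term and also competes with convex combinations of the hints.

\subsection{Piecewise stochastic experts}

\begin{corollary}
Suppose the loss vectors of $N$ experts are independent across rounds, and $[T]$ splits into unknown intervals $I_1,\dots,I_s$. Suppose that in every round of $I_j$ the expected loss of a fixed expert $u_j$ is below that of all others by at least $\varepsilon_j>0$. Then an algorithm that knows only $N$ and $T$ has, with probability at least $1-1/T$,
\[
\regret=O\Bigg(\log N\sqrt{\log(NT)\log\log T\sum_j\varepsilon_j^{-2}}\Bigg).
\]
\end{corollary}

\begin{proof}
For $0\le i\le\lceil\log_2T\rceil$, let $\cA_i$ run exponential weights tuned for $2^i$ rounds, and afterwards commit to the leader of those rounds. Its regret on each prefix of length at most $2^i$ is at most $\sqrt{2^{i-1}\log N}$~\cite[Theorem 2.2]{CL}. Let $\tau_j=2\varepsilon_j^{-2}\log(NT^3)$. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$, each $u_j$ is the unique leader on every subinterval of $I_j$ of length at least $\tau_j$. On this event, take the least $i$ with $2^i\ge\min\{\tau_j,T\}$. A copy of $\cA_i$ started in $I_j$ incurs no further regret in $I_j$ after committing, so $\cS_i(I_j)\le\sqrt{\tau_j\log N}$. Now apply Theorem~\ref{thm:main}.
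\end{proof}

Adding up the bounds for the individual intervals would instead give a dependence on $\sum_j1/\varepsilon_j$.

\section{Conclusions}

We showed that monotone regret bounds on different intervals can be combined at the price of their Euclidean norm, using the learners only as black boxes. This determines the optimal factor for combining $K$ learners and gives a common explanation for several square-root robustness guarantees. We do not know whether the $\log\log3s$ term is necessary when $K$ is small, or whether Theorem~\ref{thm:lowerball} holds in fixed dimension. Our combiner also needs full information in order to run its copies, and it would be interesting to know what remains true with partial feedback.

\appendix

\section{Lower bound for the ball}\label{app:ball}

\begin{proof}[Proof of Theorem~\ref{thm:lowerball}]
The construction of Theorem~\ref{thm:lower} with $d=1$ embeds in the ball: take $c_t=-\xi_te_1/8$ and let the learners play $\pm e_1$. It gives regret $\Omega(\gamma\sqrt n)$. It therefore suffices to give a second construction with regret $\Omega(\gamma\min\{n,\log(T/\gamma^2)\})$, and to use the better of the two.

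Let $g=\lfloor\gamma\rfloor$, $k=\lfloor\log_2K\rfloor$, and
\[
M=\min\big\{\max\{m,k\},\ \lfloor\log_4(T/(4g^2))\rfloor\big\}\ge1 .
\]
We specify gain vectors $v_t$ and set $c_t=-v_t/9$. All regrets below are computed for the gains $v_t$, and must be divided by $9$. A \emph{fresh} vector is a standard basis vector that has not been used before. One basis vector $e_0$ is set aside.

There are $M$ phases. At the start of phase $l$, let $w$ be the sum of all earlier gains. Let $e=w/\|w\|$, or $e=e_0$ if $w=0$, and let $A=g4^l$. The phase has two parts.
\begin{enumerate}
\item The first part is a walk of height $g$ along a fresh vector $e'$, so that $v_t=\xi_te'$. Let $Y_l$ be its total. The phase is \emph{active} if $|Y_l|=g$.
\item The second part has $2gA$ rounds. In an active phase, $v_t=\frac1{2g}e+\frac12\zeta_te''_t$, where the $\zeta_t$ are independent uniform signs and the $e''_t$ are fresh vectors. In an inactive phase, $v_t=0$.
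\end{enumerate}
The phases use $\sum_{l\le M}2g^2(1+4^l)\le4g^24^M\le T$ rounds, and we pad the last one with zero gains. The learner indexed by $\sigma\in\{\pm1\}^k$ plays $\sigma_le'$ in the first part and $e$ in the second, where $\sigma_l=1$ for $l>k$.

\emph{The profile.} On a subinterval of a first part, every learner has regret at most $4g$. On $r$ consecutive rounds of a second part, its regret is at most
\[
\sqrt{\Big(\frac r{2g}\Big)^2+\frac r4}-\frac r{2g}\le\frac g4 .
\]
So its regret on a subinterval of a phase is at most $17g/4$. If $M\le m$, we take the phases as the pieces.

Otherwise $M\le k$, and some learner has $\sigma_lY_l\ge0$ for all $l$. This learner has zero regret on an inactive phase. On an active phase it gains $A+g$, while the best fixed point gains $\sqrt{A^2+Ag/2+g^2}\le A+g$. Its regret on any interval thus comes from at most two partial phases, and is at most $9g$. After dividing by $9$, the input has profile $(\gamma,m)$ in both cases.

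\emph{The regret.} Phase $l'$ increases the norm of the total gain by at most $g4^{l'}+g$, so $\|w\|\le A$ at the start of phase $l$. An inactive phase adds a vector orthogonal to $w$, which cannot decrease the norm. An active phase changes the norm to
\[
\sqrt{(\|w\|+A)^2+Ag/2+g^2}\ \ge\ \|w\|+A+g/8,
\]
where we used $\|w\|+A\le2A$.

On the other hand, the conditional mean of $v_t$ given the past has norm $1/(2g)$ in the second part of an active phase, and is zero in all other rounds. The expected gain of any algorithm is therefore at most the expected sum of $A$ over the active phases. Each phase is active with probability at least $1/2$, so the expected regret is at least $Mg/16$ before dividing by $9$. Since $M=\Omega(\min\{n,\log(T/\gamma^2)\})$, the theorem follows.
\end{proof}

\end{document}
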